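# Minimax Generalization Rates for Meta-Learning with Noisy Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many tasks are needed to meta-learn an initialization for a noisy gradient method when the dimension is unrestricted. Existing information-theoretic bounds for such methods rely on noise in the outer loop and grow with its length. We show that the noise of the *inner* loop suffices. It yields dimension-free uniform convergence over a ball of initializations, whatever the outer algorithm. For Langevin adaptation with step size $\beta$ and inverse temperature $\gamma$, the worst-case generalization error and the minimax excess risk on $n$ tasks are both of order $\min\{1,\sqrt{\gamma\Lambda/n}+\beta\Lambda\}$. Here $\Lambda=1$ for convex smooth losses, $\Lambda=\sqrt\gamma$ for smooth losses and $\Lambda=\gamma$ for Lipschitz losses. Adding momentum changes the exponent of the minimax rate from $n^{-1/2}$ to $n^{-1/3}$. Upper and lower bounds match up to universal constants.

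## 1 Introduction

Model-agnostic meta-learning (MAML) [2] learns an initialization from which a few gradient steps solve a new task. The model often has more parameters than there are training tasks, so a useful guarantee should not count parameters.

Chen, Shui and Marchand [1] approached this problem through Meta-SGLD, which injects Gaussian noise into both loops of MAML. Their bound adds up a *gradient incoherence* over all outer and inner iterations. It grows with training time and becomes vacuous as the outer noise vanishes. They also left the analysis of momentum methods such as SG-HMC to future work. Behind these issues is a basic question: *what is the statistical cost of learning an initialization for a noisy base learner?* We answer it with three contributions.

**Generalization from inner noise alone** We bound the meta generalization error by the information about the training tasks that survives $k$ inner steps (Theorem 5.1). For $k\ge1$ this information is finite for Langevin adaptation, even if the meta learner is deterministic. The resulting bound (Theorem 6.1) allows any outer algorithm and needs neither convexity nor smoothness. It does not grow with the dimension or with the number of inner steps.

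**Matching lower bounds** No meta learner achieves a better excess risk (Theorem 7.1). For a unit ball of initializations, 1-Lipschitz losses and unit adaptation time, the rates are the following, truncated at a constant.

| Base learner | Training loss | Minimax rate | Tasks for accuracy $\alpha$ above the floor |
|---|---|---|---|
| SGLD | convex, smooth | $\gamma^{1/2}n^{-1/2}+\beta$ | $\gamma/\alpha^2$ |
| SGLD | smooth | $\gamma^{3/4}n^{-1/2}+\beta\gamma^{1/2}$ | $\gamma^{3/2}/\alpha^2$ |
| SGLD | Lipschitz | $\gamma\, n^{-1/2}+\beta\gamma$ | $\gamma^2/\alpha^2$ |
| SG-HMC | smooth | $\gamma^{5/6}n^{-1/3}+\beta\gamma^{1/2}$ | $\gamma^{5/2}/\alpha^3$ |

The term in $\beta$ is a floor that no number of tasks removes.

**A statistical price for momentum** On the same class of losses, an initialization for SG-HMC needs polynomially more tasks than an initialization for SGLD. The reason is that momentum delays the arrival of the noise in the weights.

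## 2 Related Work

**Information-theoretic meta-learning** Mutual information bounds [3, 4] were brought to meta-learning in [1, 5] and refined in [6, 7]. Their applications to noisy iterative algorithms [1, 5, 7] accumulate information along the outer trajectory. PAC-Bayes analyses [8, 9] randomize the meta-parameter. We instead evaluate the meta-parameter exactly as it is output, and we prove matching lower bounds.

**Gradient-based meta-learning** Dimension-free guarantees are known under convexity, for comparators described by distances between task optima [10, 11]. They are also known for strongly convex MAML objectives [12]. We compete with the best initialization for the actual, non-convex meta risk. Goyal et al. [13] study tuning the hyperparameters of a Langevin base learner. Guiroy et al. [14] observed that coherence of adaptation trajectories across tasks correlates with generalization, and Theorem 6.1 gives a guarantee of this form.

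**Noisy algorithms for single tasks** Bounds for SGLD [15–18] control what the final iterate learns from the sample. Our problem is to control how the final iterate depends on a *data-dependent starting point*.

**Techniques** Our bound is multi-scale, like chaining of mutual information [19, 20], and it uses an auxiliary noisy process, as does [21]. Our scales are the times of the inner loop, and our increments come from Duhamel's formula. The noise-shifting arguments are instances of coupling by change of measure [22, 23], developed in discrete time in [24]. Indexing losses by random subsets of a code follows Feldman [25].

## 3 Preliminaries

**Basic Notations** We write $|\cdot|$ for the Euclidean norm, $I(\cdot\,;\cdot)$ for mutual information and $D_{\rm KL}$ for relative entropy. A function is $H$-smooth if its gradient is $H$-Lipschitz, and $H=\infty$ imposes no condition. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants. All algorithms and selections are assumed measurable.

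We use two standard facts. The first is Pinsker's inequality. The second is the variational bound $I(X;Y)\le\mathbb E\,D_{\rm KL}(\mathcal P_{X|Y}\|\mathcal Q)$, valid for every fixed law $\mathcal Q$.

## 4 Problem Setup

Tasks $\mu_1,\dots,\mu_n$ are drawn independently from an environment $\tau$ [26]. The data set $S_i$ consists of a support set of $m_{\rm tr}$ samples and a query set of $m_{\rm va}$ samples from $\mu_i$. Any random mini-batch indices used for adaptation are counted as part of $S_i$. Thus $S_1,\dots,S_n$ are i.i.d.

### Meta Learner & Base Learner

The meta learner is any randomized map from $S_{1:n}$ to $U\in\mathbb R^d$. Let $g_{S,k}$ be the gradient of the training loss $\ell$ on the $k$-th support batch of $S$. For a non-smooth loss, any selection bounded by the Lipschitz constant is allowed.

The base learner starts at $W_0=U$ and makes $K$ steps with inputs
$$a_k=-\beta g_{S,k}(W_k)+\sigma\xi_k,\qquad \sigma^2=2\beta/\gamma,\qquad \xi_k\sim\mathcal N(0,\mathbb I_d).$$
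We consider SGLD [27] and SG-HMC with unit friction [28]:
$$\text{SGLD: }W_{k+1}=W_k+a_k,$$
$$\text{SG-HMC: }P_{k+1}=(1-\beta)P_k+a_k,\quad W_{k+1}=W_k+\beta P_{k+1},\quad P_0=0.$$
The adaptation time is $t=\beta K$. Both updates have the form $\Theta_{k+1}=F(\Theta_k,a_k)$ with $F$ linear, where the state $\Theta_k$ is $W_k$ or $(W_k,P_k)$.

### Meta Risk

Let $q_S(w)$ be the average of an evaluation loss $\ell^{\rm ev}$ on the query set. This may be $\ell$ itself, a clipped loss, or the 0–1 loss. Put $f_S(u)=\mathbb E[q_S(W_K)\mid S,W_0=u]$ and
$$R_\tau(u)=\mathbb E_Sf_S(u),\qquad \tilde R(u)=\frac1n\sum_{i=1}^nf_{S_i}(u),\qquad \mathrm{gen}=\mathbb E[R_\tau(U)-\tilde R(U)].$$
So $R_\tau$ is the $m_{\rm tr}$-shot risk on an unseen task, and $\tilde R$ is the alternate-training objective of [1].

## 5 Information-Theoretic Generalization Bounds

Fix a *reference field* $\bar g:\mathbb R^d\to\mathbb R^d$. It may depend on $\tau$ but not on the data. Natural choices are zero and the mean gradient of the environment.

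Let $X_k$ be the state, and $\bar W_k$ the weights, of the base learner started at $U$ with $\bar g$ in place of $g_{S,k}$ and with fresh noise. This *reference chain* is used only in the analysis. Define
$$V_{S,k}(\theta)=\mathbb E[q_S(W_K)\mid S,\Theta_k=\theta],\qquad Q_{S,k}(\theta,a)=\mathbb E_\xi V_{S,k+1}\big(F(\theta,a+\sigma\xi)\big).$$
The *sensitivity* $\Lambda_k$ is the supremum over $S$ and $\theta$ of the Lipschitz constant of $Q_{S,k}(\theta,\cdot)$. With $S'$ a fresh data set, the *gradient incoherence* at step $k$ is
$$\epsilon_k=\Big(\frac1n\sum_i\mathbb E|(g_{S_i,k}-\bar g)(\bar W_k)|^2\Big)^{1/2}+\Big(\mathbb E|(g_{S',k}-\bar g)(\bar W_k)|^2\Big)^{1/2}.$$

**Theorem 5.1.** *Let $\ell^{\rm ev}\in[0,1]$ and $\Psi_k=\min\{1,\sqrt{2I(X_k;S_{1:n})/n}\}$. For every meta learner and every $0\le J\le K$,*
$$|\mathrm{gen}|\le\Psi_J+\beta\sum_{k=0}^{J-1}\Lambda_k\,\epsilon_k\,\Psi_k .$$

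The proof is in Appendix B.1.

**Discussions** **1)** Taking $J=0$ gives the usual bound through $I(U;S_{1:n})$. Larger $J$ exploits the fact that $\Psi_k$ decreases with $k$. Step $k$ can overfit only to the information that the noise has not yet erased.

**2)** The incoherence in [1] compares two batches of the same task, whereas ours compares a task with the environment. This change is needed for unseen tasks. Take $\ell(w,z)=\ell^{\rm ev}(w,z)=zw$ and tasks that are point masses at a uniform sign $z$. Support and query gradients then coincide. Yet one full-batch outer step of size $\eta$, with SGLD adaptation, gives $\mathrm{gen}=\eta/n>0$. We use no result of [1].

## 6 Generalization Bounds for Noisy Iterative Algorithms

Fix a point $u_0$ and let $D^2=\mathbb E|U-u_0|^2$.

### 6.1 Bound for SGLD with Gradient Incoherence

**Assumption 1.** *The reference field is $\bar H$-Lipschitz with $\beta\bar H\le1$, and $|g_{S,k}(w)-\bar g(w)|\le\epsilon$ for all $S,k,w$.*

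An $L$-Lipschitz loss satisfies this with $\bar g=0$, $\bar H=0$ and $\epsilon=L$. The assumption also allows unbounded gradients, provided the tasks nearly agree on them.

**Theorem 6.1.** *Let the base learner be SGLD, let $\ell^{\rm ev}\in[0,1]$, and let $\ell$ be $H$-smooth with $H\le\infty$. Under Assumption 1, every meta learner satisfies*
$$|\mathrm{gen}|\le8D\sqrt{\frac{\gamma\,(2/t+\bar H+\epsilon\Lambda)}{n}}+2\beta\epsilon\Lambda,$$
*where*
$$\Lambda=\min\Big\{2\sqrt{\gamma(1/t+\bar H)}+18\gamma\epsilon,\ \sqrt{\gamma(1/t+H)}\Big\}.$$

**Theorem 6.2.** *Let the base learner be SGLD. Let $\ell=\ell^{\rm ev}$ be convex, $L$-Lipschitz and $H$-smooth, with $\beta H\le2$. Every meta learner satisfies*
$$|\mathrm{gen}|\le6LD\sqrt{\frac{1+\gamma(LD+D^2/t)}{n}}+2\beta L^2 .$$

The proofs are in Appendices B.2 and B.3.

**Discussions** The outer loop enters only through $D$. In particular, $U$ may be chosen to maximize $R_\tau-\tilde R$ over a ball, so these are uniform convergence bounds. They cover first-order MAML, second-order MAML and exact empirical minimization alike. By conditioning, $u_0$ in Theorem 6.1 may also be any random point independent of the data, such as the outer initialization plus the accumulated outer noise.

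The floor comes from the first gradient, which is evaluated before any noise is added. It disappears if the base learner starts from $U+\sigma\xi$, because $I(U+\sigma\xi;S_{1:n})\le D^2/(2\sigma^2)$.

### 6.2 Bound for SG-HMC

**Theorem 6.3.** *Let the base learner be SG-HMC, with $\beta\le1$ and $\gamma,t\ge1$. Let $\ell$ be 1-Lipschitz and 1-smooth, and let $\ell^{\rm ev}\in[0,1]$. Every meta learner with $D\le1$ satisfies*
$$|\mathrm{gen}|\le C\sqrt\gamma\,\big((\gamma/n)^{1/3}+\beta\big).$$

The proof is in Appendix B.4.

**Discussions** After a short time $s$, the noise in each weight has size $\sqrt{s/\gamma}$ under SGLD and $\sqrt{s^3/\gamma}$ under SG-HMC. The sum in Theorem 5.1 therefore behaves like $\int_0^1\min\{1,\sqrt{\gamma/(ns)}\}\,ds$ in the first case and like $\int_0^1\min\{1,\sqrt{\gamma/(ns^3)}\}\,ds$ in the second. These integrals have orders $n^{-1/2}$ and $n^{-1/3}$. The next section shows that the difference is real.

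## 7 Minimax Lower Bounds

We now restrict $U$ to the unit ball $\mathcal U$. A *problem* consists of a dimension, an instance space and losses $(\ell,\ell^{\rm ev})$. We consider two kinds of classes.

- In $\mathcal C_H$, for $1\le H\le\infty$, the loss $\ell$ is 1-Lipschitz and $H$-smooth, and $\ell^{\rm ev}\in[0,1]$.
- In $\mathcal C_{\rm cvx}$, the loss $\ell=\ell^{\rm ev}$ is convex, 1-Lipschitz and 1-smooth.

For a class $\mathcal C$, let $\mathrm{gen}^*(\mathcal C)$ be the supremum of $|\mathrm{gen}|$ over problems, environments and meta learners. The minimax excess risk is
$$\mathrm{exc}^*(\mathcal C)=\sup_{\text{problem}}\ \inf_{\text{meta learner}}\ \sup_\tau\ \Big(\mathbb ER_\tau(U)-\inf_{u\in\mathcal U}R_\tau(u)\Big).$$
Approximate minimization of $\tilde R$ shows that $\mathrm{exc}^*\le\mathrm{gen}^*$.

**Theorem 7.1.** *Let $n,m_{\rm tr},m_{\rm va}\ge1$, $\gamma\ge1$ and $0<\beta\le1$.*

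*(i) For SGLD, every $t\ge1$ and $\Lambda_H=\sqrt{\gamma\min\{H,\gamma\}}$,*
$$\mathrm{exc}^*(\mathcal C_H)\asymp\mathrm{gen}^*(\mathcal C_H)\asymp\min\big\{1,\ \sqrt{\gamma\Lambda_H/n}+\beta\Lambda_H\big\}.$$

*(ii) For SGLD and $1\le t\le2$,*
$$\mathrm{exc}^*(\mathcal C_{\rm cvx})\asymp\mathrm{gen}^*(\mathcal C_{\rm cvx})\asymp\min\big\{1,\ \sqrt{\gamma/n}+\beta\big\}.$$

*(iii) For SG-HMC and $1\le t\le2$,*
$$\mathrm{exc}^*(\mathcal C_1)\asymp\mathrm{gen}^*(\mathcal C_1)\asymp\min\big\{1,\ \sqrt\gamma\,((\gamma/n)^{1/3}+\beta)\big\}.$$

The proof is in Appendix B.5.

**Discussions** **1)** In (i), the quantity $\gamma\Lambda_H$ acts as an effective dimension. A task can recognize a codeword in $p$ dimensions for a time of order $\gamma/p$, after which the noise hides it. During that time the task pushes one coordinate, and the rest of the inner loop amplifies the push by $\Lambda_H$. The effect is of constant size up to $p\asymp\gamma\Lambda_H$.

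**2)** The normalization in (i) is only a choice of units. Radius $D$ and Lipschitz constant $L$ correspond to replacing $(\beta,\gamma,H)$ by $(\beta L/D,\ \gamma LD,\ HD/L)$.

**3)** All the hard tasks are point masses. More samples per task therefore cannot improve these rates.

## 8 Conclusion

The cost of learning an initialization is set by how quickly the base learner forgets it and by how strongly it amplifies early gradients. For SGLD and SG-HMC this gives sharp dimension-free rates, with no condition on the outer optimizer.

The results have limits. They are statistical, and say nothing about the cost of minimizing $\tilde R$. The lower bounds concern meta learners that output a point of the ball, and they are worst-case over the dimension. In the non-convex constructions the evaluation loss is a 0–1 loss distinct from the training loss. Finally, at the very low temperatures of the experiments in [1], the worst-case rates are constant. A non-vacuous guarantee there must use problem-specific quantities, such as those in Theorem 5.1.

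## A Technical Lemmas

Lemmas A.1–A.3 are versions of standard estimates, included for completeness.

**Lemma A.1 (Decoupling).** *Let $S'_{1:n}$ be a copy of $S_{1:n}$ independent of $(X,S_{1:n})$. For a function $\phi$, put $b_i=\phi(X,S_i')-\phi(X,S_i)$ and $v^2=\frac1n\sum_i\mathbb Eb_i^2$. Then*
$$\Big|\frac1n\sum_i\mathbb Eb_i\Big|\le v\min\Big\{1,\sqrt{2I(X;S_{1:n})/n}\Big\}.$$

*Proof.* The bound $v$ is Cauchy–Schwarz. If $X$ is made independent of the data, then given $X$ the $b_i$ are independent and symmetric. Since $\cosh x\le e^{x^2/2}$, under this product law
$$\mathbb E\exp\sum_i(\lambda b_i-\lambda^2b_i^2/2)\le1.$$
The Donsker–Varadhan inequality gives $\lambda\sum_i\mathbb Eb_i-\lambda^2nv^2/2\le I(X;S_{1:n})$ under the true law. Optimize over $\lambda\in\mathbb R$. ∎

**Lemma A.2 (Shifting the noise).** *Let $O,O'$ be functions of independent standard Gaussian vectors $\xi_j$. Suppose $O(\xi)=O'(\xi+\nu)$, where $\nu_j$ depends only on $\xi_0,\dots,\xi_{j-1}$ and $\sum_j|\nu_j|^2\le B$. Then the laws of $O$ and $O'$ have relative entropy at most $B/2$.*

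*Proof.* Given its past, $\xi_j+\nu_j$ has law $\mathcal N(\nu_j,\mathbb I)$. Apply the chain rule and data processing. ∎

**Lemma A.3 (Forgetting).** *Consider $k\ge1$ steps of $w\mapsto w-\beta g_j(w)+\sigma\xi_j$, with $H$-Lipschitz fields $g_j$ and $\beta H\le1$. The final laws from two starting points that differ by $\delta$ have relative entropy at most*
$$\gamma|\delta|^2\max\{1/(\beta k),\,2H\}.$$
*If $\beta kH\le1$, the bound is $\gamma|\delta|^2/(\beta k)$.*

*Proof.* Let $r=\min\{k,\lfloor1/(\beta H)\rfloor\}$. Keep the second trajectory at displacement $(1-j/r)_+\delta$ from the first. This needs shifts with $\sigma|\nu_j|\le|\delta|(1/r+\beta H)\le2|\delta|/r$ for $j<r$, and none afterwards. Lemma A.2 gives $\gamma|\delta|^2/(\beta r)$. If $r<k$, then $1/(\beta r)\le2H$. ∎

For the lower bounds we need a code. By the Gilbert–Varshamov bound for binary linear codes, for every large $p$ there is a set $\mathcal V\subset\{\pm p^{-1/2}\}^p$ with the following properties:

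- its sign patterns form a group under coordinatewise multiplication;
- $\langle v,v'\rangle\le1/8$ for distinct $v,v'\in\mathcal V$;
- $N=|\mathcal V|$ lies in $[e^{p/10^5},2e^{p/10^5}]$, after passing to a subgroup.

For $|x|\le1$, let $v(x)$ maximize $\langle v,x\rangle$ over $\mathcal V$. Then
$$\langle v,x\rangle\le|v+v(x)|/2\le3/4\qquad\text{for }v\ne v(x).\tag{1}$$

Let $\Xi_k=\sigma\sum_{j<k}\xi_j$, and let $Z_k$ be the weights of the base learner started at $0$ with zero gradients. For SGLD, $Z_k=\Xi_k$. For SG-HMC, summing the momentum equation gives
$$Z_{k+1}=(1-\beta)Z_k+\beta\,\Xi_{k+1},\qquad\text{so}\qquad|Z_k|\le\min\{1,\beta k\}\max_{j\le k}|\Xi_j|.\tag{2}$$
By linearity, the same formulas describe the response to any input sequence, with $\Xi$ replaced by its partial sums.

**Lemma A.4 (Noise estimates).** *Let $\gamma\ge1$, $\beta\le1$ and $p\ge p_0$, where $p_0$ is a large universal constant.*

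*(a) In dimension $p+1$, if $k\sigma^2\le r^2/(8p)$, then $\max_{j\le k}|\Xi_j|\le r$ with probability at least $1-e^{-p}$.*

*(b) In dimension $p$, for either base learner, with probability at least $1-C/p^2$ no $k\le2/\beta$ satisfies both $|Z_k|\le3$ and $\max_{v\in\mathcal V}\langle v,Z_k\rangle\ge1/10$.*

*(c) In dimension $p\ge p_0\gamma$, with probability at least $1-e^{-cp}$, we have $|\Xi_k|>5$ for all $k\ge1/\beta$.*

*Proof.* (a) Doob's inequality for $\exp(|\Xi_j|^2/(4k\sigma^2))$ bounds the failure probability by $2^{(p+1)/2}e^{-2p}$.

(b) Use the grid of multiples of $\lceil p^{-4}/\beta\rceil$. It has at most $2p^4+1$ relevant points, and each $k$ follows a grid point by a time less than $p^{-4}$.

At a grid point, $Z_k$ is rotation invariant. The event $\{|Z_k|\le4,\ \langle v,Z_k\rangle\ge1/20\}$ puts its direction in a spherical cap of measure at most $e^{-p/12800}$. The union over codewords and grid points has probability at most $e^{-cp}$.

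It remains to show that $Z$ moves by less than $1/20$ within every window. For SGLD, Doob's fourth-moment inequality gives failure probability $Cp^{-6}$ per window. For SG-HMC, (2) bounds the movement by $2p^{-4}\max_j|\Xi_j|$, and $\mathbb E\max_j|\Xi_j|^2\le16p$. In both cases the total failure probability is at most $C/p^2$.

(c) At $k=\lceil1/\beta\rceil$, a chi-square tail bound gives $|\Xi_k|^2\ge p/\gamma\ge100$ with probability at least $1-e^{-cp}$. Since $|z|^{2-p}$ is superharmonic, $|\Xi_k|^{2-p}$ is a supermartingale. The walk therefore returns from radius $10$ to radius $5$ with probability at most $2^{2-p}$. ∎

## B Proof

### B.1 Proof of Theorem 5.1

For a state $\theta$ with weights $w$, set
$$\Gamma_{S,k}(\theta)=Q_{S,k}(\theta,-\beta g_{S,k}(w))-Q_{S,k}(\theta,-\beta\bar g(w)).$$
The first term equals $V_{S,k}(\theta)$. The second is the expectation of $V_{S,k+1}$ after one reference step. Telescoping along the reference chain gives
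$$f_S(U)=\mathbb E\Big[V_{S,J}(X_J)+\sum_{k<J}\Gamma_{S,k}(X_k)\ \Big|\ U,S\Big].\tag{3}$$
This holds for training and fresh data sets alike.

We have $|\Gamma_{S,k}(\theta)|\le\beta\Lambda_k|g_{S,k}(w)-\bar g(w)|$. Apply Lemma A.1 to each term of (3):
$$|\mathrm{gen}|\le v_J\Psi_J+\beta\sum_{k<J}\Lambda_k\epsilon_k\Psi_k.\tag{4}$$
Here $v_J$ is the value of $v$ in Lemma A.1 for $\phi(\theta,S)=V_{S,J}(\theta)-c_S$. Any integrable centering $c_S$ is allowed, since it contributes zero to $\mathrm{gen}$. If $\ell^{\rm ev}\in[0,1]$, then $c_S=0$ gives $v_J\le1$. ∎

### B.2 Proof of Theorem 6.1

For SGLD, $Q_{S,k}$ depends only on $y=\theta+a$, so we write $Q_{S,k}(y)$. We first show that $\Lambda_k\le\Lambda$ for $k\le K/2$.

**Sensitivity from smoothness.** The function $Q_{S,k}(y)$ is the expectation of a $[0,1]$-valued function after $K-k$ steps from $y$, the first of which has zero drift. If $\beta H\le1$, Lemma A.3 and Pinsker's inequality give $\Lambda_k^2\le\gamma\max\{1/t,H\}$. If $\beta H>1$, the first Gaussian step alone gives $\Lambda_k^2\le\gamma/(8\beta)\le\gamma H$.

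**Sensitivity from incoherence.** Write $\lambda_r=\Lambda_{K-r}$ and
$$J_0=\max\Big\{1,\Big\lfloor\frac1{\beta\max\{\bar H,8\pi^2\gamma\epsilon^2\}}\Big\rfloor\Big\}.$$
We prove by induction on $r\ge1$ that
$$\lambda_r\le\frac2{\sigma\sqrt{\min\{r,J_0\}}}.\tag{5}$$
Let $J=\min\{r,J_0\}$. Put $Y_1=y+\sigma\xi$, and generate $Y_2,Y_3,\dots$ by reference steps. Telescoping as in (3) gives
$$Q_{S,K-r}(y)=\mathbb EV_{S,K-r+J}(Y_J)+\sum_{j=1}^{J-1}\mathbb E\Gamma_{S,K-r+j}(Y_j).$$
For $j\le J$ we have $\beta j\bar H\le1$. By Lemma A.3, the law of $Y_j$ is $1/(\sigma\sqrt j)$-Lipschitz in $y$ in total variation. The function $\Gamma_{S,K-r+j}$ has oscillation at most $2\beta\epsilon\lambda_{r-j}$.

If $J=1$, the sum is empty and (5) follows. Otherwise, use the induction hypothesis and $\min\{r-j,J_0\}\ge J-j$:
$$\lambda_r\le\frac1{\sigma\sqrt J}+\frac{4\beta\epsilon}{\sigma^2}\sum_{j=1}^{J-1}\frac1{\sqrt{j(J-j)}}\le\frac1{\sigma\sqrt J}+\frac{4\pi\beta\epsilon}{\sigma^2}\le\frac2{\sigma\sqrt J}.$$
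The last step uses $J\le1/(8\pi^2\beta\gamma\epsilon^2)$. This proves (5).

Since $\max\{1,\lfloor x\rfloor\}\ge x/2$, for $k\le K/2$ we obtain
$$\Lambda_k^2\le4\gamma\max\{1/t,\bar H,8\pi^2\gamma\epsilon^2\}.$$
Together with the smooth case, this gives $\Lambda_k\le\Lambda$.

**Summation.** Let $1/s=2/t+\bar H+\epsilon\Lambda$ and $J=\lceil s/\beta\rceil$. Then $J\le K$. Every $k<J$ satisfies $k<K/2$ and $\beta k\bar H\le1$.

Use the variational bound, with $\mathcal Q$ the law of the reference chain started at $u_0$. Lemma A.3 gives
$$I(X_k;S_{1:n})\le\frac{\gamma D^2}{\beta k}\quad(1\le k<J),\qquad I(X_J;S_{1:n})\le\frac{2\gamma D^2}s.$$
Now apply Theorem 5.1 with $\epsilon_k\le2\epsilon$, $\Psi_0\le1$ and $\sum_{1\le k<J}k^{-1/2}\le2\sqrt{s/\beta}$:
$$|\mathrm{gen}|\le2D\sqrt{\frac\gamma{sn}}+2\beta\epsilon\Lambda+4\epsilon\Lambda D\sqrt{\frac{2\gamma s}n}.$$
Finally, $\epsilon\Lambda\le1/s$ and $2+4\sqrt2<8$. ∎

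### B.3 Proof of Theorem 6.2

We may assume $D,L>0$. Gradient steps on a convex $H$-smooth function are non-expansive when $\beta H\le2$. Hence every $V_{S,k}$ is $L$-Lipschitz and $\Lambda_k\le L$.

Take $\bar g=0$. Then $X_k=U+\Xi_k$, $\epsilon_k\le2L$, and $I(X_k;S_{1:n})\le D^2/(2k\sigma^2)$.

Let $s=\min\{t,D/L\}$ and $J=\lceil s/\beta\rceil\le K$. In (4), choose $c_S=\mathbb E_\Xi V_{S,J}(u_0+\Xi_J)$. The Gaussian Poincaré inequality gives $v_J\le2L\sqrt{D^2+J\sigma^2}$. Therefore
$$|\mathrm{gen}|\le2LD\sqrt{\frac{1+\gamma D^2/(2s)}n}+2\beta L^2+4L^2D\sqrt{\frac{\gamma s}{2n}}.$$
Conclude using $L^2s\le D^2/s\le LD+D^2/t$. ∎

### B.4 Proof of Theorem 6.3

We may assume $\beta\le1/4$ and $\gamma\le n$, since $|\mathrm{gen}|\le1$. With $W_{-1}=W_0-\beta P_0$, the SG-HMC update reads $(\mathcal LW)_j=a_j$, where
$$(\mathcal Le)_j=\frac{e_{j+1}-2e_j+e_{j-1}}\beta+e_j-e_{j-1}.$$

**Sensitivity.** Fix $k\le K/2$, relabel it as time $0$, and add $\delta$ to that input. Let $r=\min\{K-k,\lceil1/\beta\rceil\}$, so that $1/2\le\beta r\le2$. Keep the perturbed trajectory at displacement
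$$e_{-1}=0,\qquad e_j=\delta\beta r\,\vartheta(j/r)\quad(j\ge0),\qquad\vartheta(x)=x(1-x)_+^2.$$
The final weights then agree.

The required shift at time $0$ is $\sigma\nu_0=e_1/\beta-\delta$, of norm at most $2|\delta|/r$. For $j\ge1$, smoothness and the bounds $|\vartheta'|\le1$, $|\vartheta''|\le4$ give
$$\sigma|\nu_j|\le|(\mathcal Le)_j|+\beta|e_j|\le|\delta|(4/r+2\beta)\le8|\delta|/r.$$
At most $r+1\le2r$ shifts are nonzero. Lemma A.2 bounds the relative entropy by $64\gamma|\delta|^2$, so $\Lambda_k\le6\sqrt\gamma$.

**Information.** Take $\bar g=0$ and $2\le k\le1/(2\beta)$, and put $r=k-1$. For two initializations that differ by $\delta$, use the displacement $e_j=\delta\,\omega(j/r)$. Here $\omega=1$ on $(-\infty,0]$, $\omega(x)=1-3x^2+2x^3$ on $[0,1]$, and $\omega=0$ afterwards.

Since $e_{k-1}=e_k=0$, both the weights and the momenta agree at time $k$. Moreover, $|(\mathcal Le)_j|\le7|\delta|/(\beta r^2)$. Lemma A.2 and the variational bound give
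$$I(X_k;S_{1:n})\le\frac{196\,\gamma}{(\beta k)^3}.$$

**Summation.** Let $s=(\gamma/n)^{1/3}\le1$ and $J=\lfloor1/(2\beta)\rfloor$. Then $2\le J\le K/2$ and $\beta J\ge1/4$. Bound $\Psi_0$ and $\Psi_1$ by one. Theorem 5.1 yields
$$|\mathrm{gen}|\le Cs^{3/2}+C\sqrt\gamma\Big(\beta+\int_0^\infty\min\{1,(s/x)^{3/2}\}\,dx\Big)\le C\sqrt\gamma\,(\beta+s).\qquad∎$$

### B.5 Proof of Theorem 7.1

The upper bounds follow from Theorems 6.1–6.3. The truncation at a constant follows from boundedness of the evaluation loss or, in (ii), from $|f_S(u)-f_S(0)|\le1$. It remains to bound $\mathrm{exc}^*$ from below.

#### Step 1: Reduction to identifying a codeword

We will construct losses $\ell_A(x,y)$ on $\mathbb R^p\times\mathbb R$, indexed by subsets $A\subseteq\mathcal V$. Let $f_A(x,y)$ be the expected evaluation loss after adapting to $\ell_A$ from $(x,y)$.

In each construction, $f_A$ is continuous, because the updates are continuous and the last step has a density. It is also invariant when a sign pattern of the code acts simultaneously on $A$ and $x$.

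**Lemma B.1.** *Suppose there are a constant $b_0$, a function $b$ and $\Delta>0$ such that $\sup_{|x|\le1}b(x)\ge\Delta$ and*
$$\big|f_A(x,0)-b_0+b(x)\mathbf 1\{v(x)\in A\}\big|\le\Delta/100\qquad\text{for all }A\text{ and }|x|\le1.\tag{6}$$
*Then $\mathrm{exc}^*\ge c\Delta\min\{1,\sqrt{p/n}\}$.*

*Proof.* Put $\eta=\Delta/100$ and $b^*=\sup b$, which is finite by (6). Use parameters $u=(x,y_1,\dots,y_M)$ and instances $(A,i)$, with loss $\ell_A(x,y_i)$. Each task is a point mass at some $(A,i)$, where $i$ is uniform and independent of $A$.

Let $\bar f_A(u)=\frac1M\sum_if_A(x,y_i)$. On $\mathcal U$, at most $a^{-2}$ of the $|y_i|$ exceed $a$. By uniform continuity, for $M$ large, (6) holds for $\bar f_A(u)$ with error $2\eta$.

Let $\tau_0$ include each codeword in $A$ independently with probability $1/2$. Let $\tau_v$ raise the probability of $v$ to $1/2+\delta$. Then
$$R_{\tau_v}=R_{\tau_0}-\delta G_v,\qquad G_v(u)=\mathbb E_{\tau_0}\big[\bar f_{A\setminus\{v\}}(u)-\bar f_{A\cup\{v\}}(u)\big].$$
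Moreover,
$$|R_{\tau_0}(u)-b_0+b(x)/2|\le2\eta,\qquad|G_v(u)-b(x)\mathbf 1\{v(x)=v\}|\le4\eta.$$
A minimizer $u^*$ of $R_{\tau_0}$ therefore has $b(x^*)\ge b^*-8\eta$, and so $G_{v(x^*)}(u^*)\ge b^*-12\eta$.

The group acts transitively on $\mathcal V$ and preserves $R_{\tau_0}$. Thus for every $v$ there is a minimizer $u_v$ of $R_{\tau_0}$ with $G_v(u_v)\ge b^*-12\eta$. For any output $U$ with first block $\hat x$,
$$R_{\tau_v}(U)-R_{\tau_v}(u_v)\ge\delta\big(b^*-16\eta-b^*\mathbf 1\{v(\hat x)=v\}\big).$$

Draw $v$ uniformly and take $\delta=\min\{1/2,\sqrt{\log N/(16n)}\}$. Each task has relative entropy at most $4\delta^2$ from its law under $\tau_0$. Hence $I(v;S_{1:n})\le\frac14\log N$. Since $N\ge16$, Fano's inequality gives $\mathbb P(v(\hat x)=v)\le1/2$. The average excess risk is at least $\delta\Delta/3$. ∎

#### Step 2: The non-convex construction

Fix a smooth radial function $\varphi:\mathbb R^p\to[0,1]$ that equals one for $|x|\le1/20$ and zero for $|x|\ge1/10$. Its gradient and Hessian can be bounded independently of $p$. Fix also a smooth bounded function $\chi$ with $0\le\chi'\le1$, bounded $\chi''$, and $\chi'=1$ on $[-1,1]$. Define
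$$\ell_A(x,y)=-\psi(y)-\kappa\chi(y)\sum_{v\in A}\varphi(x-v),\qquad\ell^{\rm ev}(x,y)=\mathbf 1\{y\le0\}.$$
The bumps have disjoint supports. Choose a universal $\kappa\le1/40$ so that the second term of $\ell_A$ is $1/40$-Lipschitz and $1/2$-smooth.

For (iii), take $\psi=0$. For (i), take
$$h=\min\{H,\gamma,1/\beta\}\ge1,\qquad\psi'(y)=\tfrac12\max\{-1,\min\{hy,1\}\},\qquad p\ge p_0\gamma.$$
In both cases the losses belong to the required class. By symmetry, $f_\emptyset(x,0)=1/2$.

Start at $(x,0)$ with $|x|\le1$. Up to time $2$, the gradients displace $x$ by at most $1/20$. By (1), entering the bump of some $v\ne v(x)$ requires both $\langle v,Z_k^x\rangle\ge1/10$ and $|Z_k^x|\le3$. Lemma A.4(b) excludes this, except with probability $C/p^2$.

In case (i), Lemma A.4(c) and induction also show that the trajectory meets no bump from time $1$ onwards. So in both cases the trajectories for $A$ and for $A\cap\{v(x)\}$ coincide, except with probability $C/p^2$.

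Thus (6) holds with error $C/p^2$, with $b_0=1/2$ and $b(x)=1/2-f_{\{v(x)\}}(x,0)$. To apply Lemma B.1 for $p\ge p_0$, it suffices to show $b(v)\ge\Delta$ with $\Delta\ge c/p$.

#### Step 3: Lower bound for (i)

Take $A=\{v\}$ and start at $(v,0)$. With $\Phi(y)=y+\beta\psi'(y)$, the last coordinate follows
$$y_{k+1}=\Phi(y_k)+\beta\kappa\,\zeta_k+\sigma\xi_k^y,\qquad\zeta_k=\chi'(y_k)\varphi(x_k-v)\in[0,1].$$
Let $s=\min\{\gamma/(6400p),1/h\}$ and $k_0=\lceil s/\beta\rceil\le K$. By Lemma A.4(a), with probability at least $1-e^{-p}$ we have $|\Xi_k|\le1/20$ for all $k<k_0$.

On this event, for $k<k_0$, the point $x_k$ stays where $\varphi(x_k-v)=1$. Gronwall's inequality gives $|y_k|\le(1/20+\kappa)e^{1/2}\le1$. Hence $\zeta_k=1$ for $k<k_0$.

Let $y_k^\rho$ be the chain with the same noise and no push, started at $\rho$. We have $1\le\Phi'\le1+\beta h/2$ and $\beta k_0h\le2$. So for $\rho=\kappa\beta k_0/e$, on the same event,
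$$y_{k_0}\ge y_{k_0}^0+\kappa\beta k_0\ge y_{k_0}^\rho.$$
Later pushes are non-negative, so $y_K\ge y_K^\rho$. Writing $\varpi(\rho)=\mathbb P(y_K^\rho>0)-1/2$, we obtain $b(v)\ge\varpi(\rho)-e^{-p}$.

*The function $\varpi$ is concave on $[0,\infty)$.* Consider the bounded, odd, non-decreasing functions that are concave on $[0,\infty)$. This class contains the sign function and is preserved by composition with $\Phi$.

It is also preserved by Gaussian convolution. Indeed, the derivative of a member is a mixture of uniform measures on centered intervals, possibly degenerate. The Gaussian convolution of each such measure has an even density that is non-increasing on $[0,\infty)$. Backward induction over the $K$ steps proves the claim.

*We have $\varpi(r)\ge1/4$ at $r=8/\sqrt{\gamma h}$.* While the chain is above $r/2$, its drift per step is at least $\beta m_0$, where $m_0=\frac12\min\{1,hr/2\}$. A Gaussian walk with this drift ever falls by $r/2$ with probability at most
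$$e^{-\gamma m_0r/2}=\exp\big(-\min\{2\sqrt{\gamma/h},8\}\big)\le e^{-2}.$$

Consequently $\varpi(\rho)\ge\frac14\min\{1,\rho/r\}$. Since $\beta k_0\ge\max\{\beta,s\}$ and $h\le\gamma$,
$$b(v)\ge c\min\big\{1,\sqrt{\gamma h}\,(\beta+\gamma/p)\big\}-e^{-p}.$$
We may replace $\sqrt{\gamma h}$ by $\Lambda_H$. They differ only when $h=1/\beta<\gamma$, and then $\beta\sqrt{\gamma h}\ge1$. The main term is at least $c/p$, so it absorbs $e^{-p}$. Lemma B.1 gives
$$\mathrm{exc}^*\ge c\min\{1,\sqrt{p/n}\}\,\min\{1,\Lambda_H(\beta+\gamma/p)\}\qquad\text{for every }p\ge p_0\gamma.$$
Taking $p=\lceil p_0\gamma\Lambda_H\rceil$ yields $c\min\{1,\sqrt{\gamma\Lambda_H/n}\}$. Taking $p\ge n$ yields $c\min\{1,\beta\Lambda_H\}$. This proves (i).

#### Step 4: Lower bound for (iii)

Again take $A=\{v\}$ and start at $(v,0)$. Let $s=\min\{1/2,(\gamma/p)^{1/3}/19\}$ and $k_0=\lceil s/\beta\rceil$.

Apply Lemma A.4(a) with $r=1/(20s)$, and then (2). With probability at least $1-e^{-p}$, we have $|Z_k|\le1/20$ for all $k<k_0$. On this event, $\varphi(x_k-v)=1$ and $|y_k|\le1/20+\kappa$ for these $k$. Each of the first $k_0$ inputs to $y$ therefore contains a push $\beta\kappa$. All later pushes are non-negative.

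An input at step $k$ enters $y_K$ with coefficient $1-(1-\beta)^{K-k}\in[0,1]$. For $k<k_0$ this is at least $1-e^{-1/2}>1/3$. Hence
$$y_K\ge Z_K^y+\kappa\beta k_0/3$$
on the event. The variable $Z_K^y$ is a centered Gaussian with variance at most $4/\gamma$, so
$$b(v)\ge c\min\big\{1,\sqrt\gamma\,(\beta+(\gamma/p)^{1/3})\big\}-e^{-p}.$$
The main term is at least $cp^{-1/3}$. Lemma B.1 with $p=\max\{p_0,n\}$ proves (iii).

#### Step 5: The convex construction

Put $z_v(x,y)=\langle v,x\rangle-y-17/20$ and
$$\Pi_A(x,y)=\max\Big\{0,\ |x|-2,\ \max_{v\in A}z_v(x,y)/\sqrt2\Big\}.$$
Let $\hat\Pi_A(w)=\min_{w'}\{\Pi_A(w')+|w-w'|^2/2\}$ be its Moreau envelope. It is convex, 1-Lipschitz and 1-smooth. Define
$$\ell_A=\ell_A^{\rm ev}=-y/2+\hat\Pi_A/2.$$
These losses belong to $\mathcal C_{\rm cvx}$, and $|\ell_A(w)|\le|w|$. We compute them in two regions.

*Near region.* Suppose $|x|\le3/2$, $z_{v_*}\le1/4$, and $z_v\le0$ for all $v\ne v_*$. If $v_*\in A$ and $z_{v_*}>0$, consider
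$$w'=w-\tfrac12z_{v_*}(w)\,(v_*,-1).$$
This move increases no $z_v$, and it gives $z_{v_*}(w')=\Pi_A(w')=0$. The vector $w-w'$ is a subgradient of $\Pi_A$ at $w'$, so $w'$ is the proximal point. In the remaining cases $\Pi_A(w)=0$ and the proximal point is $w$. Therefore
$$\ell_A=-\frac y2+\mathbf 1\{v_*\in A\}\frac{(z_{v_*})_+^2}8,\qquad\nabla\ell_A=\Big(0,-\frac12\Big)+\mathbf 1\{v_*\in A\}\frac{(z_{v_*})_+}4(v_*,-1).\tag{7}$$
By (1), every start $(x,0)$ with $|x|\le1$ lies in this region, with $v_*=v(x)$.

*Far region.* If $|x|\ge11+3|y|$, then $\Pi_A=|x|-2$ throughout the unit ball around $(x,y)$. Hence
$$\ell_A=-y/2+|x|/2-5/4,\tag{8}$$
independently of $A$.

#### Step 6: Lower bound for (ii)

**The term $\sqrt{\gamma/n}$.** First let $p=\lfloor\gamma/12800\rfloor\ge p_0$. By Lemma A.4(a), the event $\mathcal E=\{\max_{k\le K}|\Xi_k|\le1/20\}$ has probability at least $1-e^{-p}$. Its complement contributes $O(e^{-p/2})$ to every $f_A$, by Cauchy–Schwarz.

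On $\mathcal E$, the noise changes each $z_v$ by less than $0.071$. By (7) and induction,
$$z_v(W_k)\le z_v(W_0)+0.071-\beta k/2,\qquad|x_k|\le1+\tfrac1{20}+\tfrac18.$$
Initially $z_{v(x)}\le0.15$ and every other $z_v\le-0.1$. The trajectory thus stays in the near region, and all $z_v$ are negative at time $K$. On $\mathcal E$,
$$\ell_A(W_K)=-\frac t4-\frac{\Xi_K^y}2-\mathbf 1\{v(x)\in A\}\frac\beta8\sum_{k<K}\big(z_{v(x)}(W_k)\big)_+,$$
and the trajectory depends on $A$ only through this indicator. So (6) holds with error $O(e^{-p/2})$, with $b_0=-t/4$ and $b(x)=b_0-f_{\{v(x)\}}(x,0)$.

Starting from $(v,0)$ with $A=\{v\}$, we have on $\mathcal E$
$$z_v(W_k)\ge0.15-0.071-\tfrac58\beta k\ge0.05\qquad\text{whenever }\beta k\le0.04.$$
There are at least $0.04/\beta$ such indices, so $b(v)\ge c$. Lemma B.1 gives $c\min\{1,\sqrt{\gamma/n}\}$.

If instead $\gamma<12800p_0$, use the losses $\ell(w,z)=zw$ on $\mathbb R$, with point-mass tasks at $z=\pm1$. Then $f_S(u)=zu-t$. The two environments with $\mathbb Ez=\pm1/(4\sqrt n)$ give the standard two-point bound $c/\sqrt n$, which is the required order.

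**The term $\beta$.** Fix $\beta,\gamma,K$ and let $p\to\infty$. The error terms below may depend on these fixed parameters, but they are uniform in $A$ and $|x|\le1$.

We always have $|W_k-\Xi_k|\le3$. Outside an event of probability exponentially small in $p$,
$$|\Xi_k^x|\ge\sigma\sqrt p/2\quad\text{and}\quad|\Xi_k^y|\le\sigma\sqrt p/100\qquad\text{for }1\le k\le K.$$
Then $W_1,\dots,W_K$ all lie in the far region. The exceptional event contributes $o(1)$, because $\ell_A(W_K)$ has $L^2$ norm $O(\sqrt p)$.

Use (7) for the first step and (8) for the others. With $z=(z_{v(x)}(x,0))_+$,
$$y_K=\frac t2+\Xi_K^y+\mathbf 1\{v(x)\in A\}\frac{\beta z}4,\qquad x_K=a+\tilde Z+O(p^{-1/2}).$$
Here $a$ is deterministic with $|a|\le2$, and
$$\tilde Z=\Xi_K^x-\frac\beta2\sum_{k=1}^{K-1}\frac{\Xi_k^x}{|\Xi_k^x|}$$
is rotation invariant and does not depend on $A$ or $x$. Since $|\tilde Z|$ is of order at least $\sqrt p$,
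$$|x_K|=|\tilde Z|+\langle a,\tilde Z/|\tilde Z|\rangle+O(p^{-1/2}).$$
The middle term has mean zero. It follows that
$$f_A(x,0)=-\frac t4+\frac{\mathbb E|\tilde Z|}2-\frac54-\mathbf 1\{v(x)\in A\}\frac{\beta z}8+o(1).$$
At a codeword, $z=3/20$. So (6) holds with $\Delta=3\beta/160$ for all large $p$. Taking also $p\ge n$, Lemma B.1 gives $\mathrm{exc}^*\ge c\beta$. This proves (ii) and completes the proof of Theorem 7.1. ∎
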